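# Approximating $(k,\rho)$-shortcutting under unique shortest paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $(k,\rho)$-graph, shortest paths of at most $k$ edges lead from each node to its $\rho$ nearest nodes. The problem $k\rho$-MSP asks for the fewest shortcuts that establish this property. The standard heuristics miss the optimum by a linear factor, even on trees.

We give randomized approximation algorithms for graphs with unique shortest paths. Their factors depend on neither $n$ nor $k$, but on the number $D\le\rho$ of hops needed before shortcutting. For every $k$, we obtain a $(4k,\rho)$-graph with $O(\log D\,(\log\log D)^2)$ times the optimal number of shortcuts for $k$. This nearly matches the integrality gap of the flow relaxation, which we show to be $\Omega(\log D)$ even if $k^2$ hops are allowed.

For $k=2$, we achieve the factor $O((\log\log D)^2)$ without extra hops. The same factor holds for hub labeling under unique shortest paths, improving on $O(\log D)$. Finally, we give a parallel algorithm with a polylogarithmic factor and $(1+\varepsilon)k$ hops. Given the shortest-path trees, it takes near-linear work and polylogarithmic span for constant $k$ and $\varepsilon$.

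## 1 Introduction

Stepping algorithms for parallel shortest paths settle many nodes per round if nearby nodes are only a few edges apart. Blelloch et al. [2] captured this condition by $(k,\rho)$-graphs, and Dong et al. [9] built on it. Shortcuts enforce the condition, but every later query has to process them. One therefore wants to add as few as the graph at hand permits.

Leonhardt, Meyer and Penschuck [11] studied this optimization problem, $k\rho$-MSP. They proved NP-hardness for $k\ge3$, constructed trees on which the heuristics of [2] lose a factor $\Omega(n)$, and asked for a sublinear approximation. Rocha Avila et al. [13] extended the hardness to $k=2$.

For $\rho=n-1$, the problem is that of finding a minimum exact hopset. On general graphs, Dinitz et al. [7] approximate hopsets within $O(\log n)$ for $k=2$ and within polynomial factors otherwise. They also prove Label Cover hardness for directed graphs and $k\ge3$. For reachability shortcuts, polynomial hardness persists even with a relaxed hop bound, assuming the Projection Games Conjecture [3].

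More is possible if shortest paths are unique. This holds with probability one for independent continuous edge weights. In this setting, Gupta, Kosowski and Viennot [10] approximate hopsets within $k\cdot\operatorname{polylog}n$. For hub labeling, a close relative of the case $k=2$, Angelidakis, Makarychev and Oparin [1] improve the general factor $O(\log n)$ of [5] to $O(\log D)$, where $D$ is the hop diameter. To our knowledge, no sublogarithmic factor was known for this class of graphs. For polynomially large $k$, no polylogarithmic factor was known, even with $O(k)$ hops.

**Our contribution.** The table lists our guarantees under unique shortest paths. Every factor compares the expected output size to the optimum for $k$ hops.

| Range | Hops | Factor | Where |
|---|---|---|---|
| all $k$ | $4k$ | $O(\log D\,(\log\log D)^2)$ | Section 3 |
| all $k$ | $(1+\varepsilon)k$ | $O(\varepsilon^{-1}\log^3D)$ | Section 3 |
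| $k=2$, hub labeling | $2$ | $O((\log\log D)^2)$ | Section 5 |
| all $k$, parallel | $(1+\varepsilon)k$ | $O(\varepsilon^{-1}\log^5D)$ | Section 6 |

Section 4 shows that no rounding of the flow relaxation improves the first row by more than $O((\log\log D)^2)$. The first three bounds for $k\rho$-MSP extend to graphs with at most $q$ shortest paths per pair, at the cost of a factor $q$. Ties cannot simply be perturbed away, since this may raise the optimum.

We use the flow relaxation of [10]. From [1, 10] we also take the idea of joining two overlapping shortcuts at the node of highest random priority in their overlap. The rounding in [10] first pays for sampling shortcuts independently, and then pays again to prepare each of them for all possible overlaps.

We avoid this product. We cut every fractional shortcut at a few nodes determined by the binary expansion of its highest priority. Enough of the resulting parts then share an endpoint, and such parts can be rounded without loss.

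## 2 Preliminaries

Let $G=(V,E)$ be a simple directed or undirected graph with $n$ nodes, positive edge weights and distance function $d$. Let $r_\rho(s)$ be the distance from $s$ to its $\rho$-th closest other node, or $\infty$ if fewer nodes are reachable. Let $N_\rho(s)$ contain the reachable nodes $t\ne s$ with $d(s,t)\le r_\rho(s)$. A *demand* is a pair $(s,t)$ with $t\in N_\rho(s)$.

**Definition 1.** $G$ is a *$(k,\rho)$-graph* if every demand has a shortest path with at most $k$ edges. A *shortcut* is a new edge from $u$ to $v$ of weight $d(u,v)$. We write $\mathrm{OPT}_k$ for the least number of shortcuts that make $G$ a $(k,\rho)$-graph.

This agrees with Definition 3 of [11]. The variant in [13] lets each node choose among equally distant neighbors. The two coincide whenever all $|N_\rho(s)|\le\rho$, for instance under continuous random weights or for $\rho=n-1$.

Let $q$ be the largest number of shortest paths of any demand. Let $D$ be the largest number of edges on such a path. Its inner nodes are strictly closer to $s$ than $r_\rho(s)$, so $D\le\rho$. In asymptotic bounds we read $D$ as $\max(D,4)$.

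Paths are oriented node sequences. On a fixed path we compare nodes by position and write $[u,v]$ for the subpath from $u$ to $v$. Open and half-open intervals are defined likewise. To *buy* a shortest path means to add the shortcut between its ends. For a nonnegative weight function $x$ on paths, $x(F)$ is the weight of a set $F$ and $|x|$ is the total weight.

### 2.1 The flow relaxation

A *route* for $(s,t)$ is a sequence $s=v_0,\dots,v_j=t$ with $j\le k$ whose nodes appear in this order on a shortest path. The relaxation has a variable $x_{uv}\ge0$ for each possible shortcut and minimizes their sum. For each demand, it requires a distribution on routes that uses each shortcut $uv$ with probability at most $x_{uv}$.

Writing these distributions as flows through $k+1$ copies of $V$ gives a linear program of polynomial size. Its value satisfies $\mathrm{LP}_k\le\mathrm{OPT}_k$.

**Lemma 2.** One can compute in polynomial time a weight function $x$ on shortest paths with at most $D$ edges such that $|x|\le2q\,\mathrm{LP}_k$ and the following holds. Every demand has a shortest path $P$ with a random division into at most $k$ consecutive subpaths, called *pieces*, in which each subpath $e$ with at least two edges is a piece with probability at most $x(e)$.

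*Proof.* Take an optimal solution of the relaxation. For each ordered pair used by some route, fix a shortest path $\sigma(u,v)$, choosing a single edge if possible. If it is not a single edge, give it weight $qx_{uv}$.

Replacing the hops of a route by these paths yields one of at most $q$ shortest paths. One of them, $P$, arises with probability at least $1/q$. Condition on this event. ∎

The nodes at which two pieces meet are called *breakpoints*.

### 2.2 Paths with a common endpoint

The next lemma is systematic sampling on a trie.

**Lemma 3.** For a weight function $y$, one can draw a *prefix sample* that contains each path $e$ with probability at most $y(e)$ and always has the following property. If $F$ is a set of prefixes of a path $Q$ with $y(F)\ge1$, then the sample contains a prefix of $Q$ whose length lies between the least and greatest lengths in $F$. Symmetrically, there is a *suffix sample*.

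*Proof.* Let $Y(e)$ be the total weight of the prefixes of $e$, including $e$. Draw $\xi\in[0,1)$ uniformly, and select $e$ if the interval $(Y(e)-y(e),Y(e)]$ meets $\xi+\mathbb Z$. The prefixes of $Q$ receive consecutive intervals. Those from the shortest to the longest member of $F$ have total length at least one. ∎

### 2.3 Levels and records

Let $\tau=2^L$ be the least power of two with $\tau\ge\log_2(D+1)+1$. Thus $\tau=O(\log D)$ and $L=O(\log\log D)$. As in a skip list [12], every node independently draws a *level* $\lambda(v)\in\{0,\dots,\tau-1\}$ with $\Pr[\lambda(v)\ge h]=2^{-h}$. We use the following terms.

- $\operatorname{top}(e)$ is the highest level on a path $e$. The nodes of that level are its *top nodes*.
- A node is a *right record* of $e$ if no later node of $e$ has a higher level. *Left records* are symmetric.
- A node $p$ is *visible from $z$* if all other nodes between $z$ and $p$, inclusive, have a lower level than $p$. On each side of $z$, at most $\tau$ nodes are visible, counting $z$ itself.
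- $h_b(e)=2^b\lfloor\operatorname{top}(e)/2^b\rfloor$ is the top level with its last $b$ bits cleared.

**Lemma 4.** Fix a path $e$ with at most $D$ edges.

1. Its number $R$ of right records satisfies $\mathbb E[R^2]=O(\tau^2)$.
2. For an integer $g\ge1$, the expected number of right records of level at least $\operatorname{top}(e)-g$ is $O(g)$. In particular, $e$ has $O(1)$ top nodes in expectation.

The same holds for left records.

*Proof.* Let $e$ have $\nu\le2^{\tau-1}$ nodes, and let $R_j$ count its right records of level $j$. For $j<\tau-1$, scan the nodes of level at least $j$ from the right. Then $R_j$ counts those found before the first node of a higher level, so it is dominated by a geometric variable of mean one. The variable $R_{\tau-1}$ is binomial with mean at most one. Each $R_j$ therefore has an exponential tail, which gives (1).

Let $A_j$ be the event $\operatorname{top}(e)\le j+g$. Then $\Pr[A_j]\le\min(1,2^{j+g+1}/\nu)$. Conditioned on $A_j$, the levels remain independent. For $j<\tau-1$, a node of level at least $j$ then exceeds $j$ with probability at least $1/3$. Hence $\mathbb E[R_j\mid A_j]\le2$ for all $j$, and
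$$\mathbb E[R_j\mathbf 1_{A_j}]\le\min\bigl(2,\ 2^{j+g+2}/\nu,\ \nu2^{-j}\bigr).$$
Outside the range $\log_2\nu-g-1\le j\le\log_2\nu$, these bounds decay geometrically. Their sum is $O(g)$. ∎

## 3 Approximating $k\rho$-MSP for every $k$

**Theorem 5.** For all $k$, $\rho$ and $\varepsilon\in(0,1]$, one can compute in randomized polynomial time shortcut sets that always turn $G$ into

- (a) a $(4k,\rho)$-graph, with expected size $O(q\log D\,(\log\log D)^2)\cdot\mathrm{LP}_k$;
- (b) a $(\lfloor(1+\varepsilon)k\rfloor,\rho)$-graph, with expected size $O(q\varepsilon^{-1}\log^3D)\cdot\mathrm{LP}_k$.

Section 3.1 shows how to jump over any node that is covered by enough weight. Section 3.2 combines such jumps to advance along a path, and Section 3.3 counts the advances.

In the next three lemmas, $x$ is any weight function on shortest paths with at most $D$ edges. The purchases depend only on $x$ and the random choices. The guarantees hold for all shortest paths $P$ simultaneously, whatever these choices are.

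### 3.1 Crossing a node

**Lemma 6.** One can buy $O(\tau L^2|x|)$ paths in expectation such that the following holds. Let $z$ be a node of $P$, and let $F$ be a set of subpaths of $P$ containing $z$, with $x(F)\ge1$. Suppose that every $[u,w]\in F$ satisfies
$$\operatorname{top}[u,z]\ge\theta_1\quad\text{and}\quad\operatorname{top}[z,w]\ge\theta_2 .$$
Then $P$ has nodes $l\le z\le r$, both visible from $z$, such that $\lambda(l)\ge\theta_1$, $\lambda(r)\ge\theta_2$, and either $l=r$ or $[l,r]$ is bought.

*Proof.* We use two rules.

*Rule A.* Buy $[l,r]$ if the paths that contain it and have $l,r$ as consecutive top nodes weigh at least $1/(3\tau)$ in total.

*Rule B.* A *type* is a pair $(b,g)$ with $0\le b<L$ and $g\in\{2^{b+1},\tau\}$. There are at most $2L$ types. For each type, do the following, as well as its mirror image.

1. For every path $e=[u,w]$, let $c$ be its last node of level at least $h_b(e)$. Add $(12L\tau/g)\,x(e)$ to the weight of $[c,w]$ in a new weight function.
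2. Draw a prefix sample from that function.
3. For every sampled $[c,w]$, buy $[c,r]$ for each of its right records $r$ with $\lambda(r)\ge\lambda(c)-g$.

*Cost.* Rule A buys $O(\tau|x|)$ paths in expectation by Lemma 4. In Rule B, we have $\lambda(c)>\operatorname{top}(e)-g$. The nodes $r$ are thus right records of $e$ of level at least $\operatorname{top}(e)-2g$. Taking the expectation first over the sample and then over the levels, each type costs
$$\sum_e\frac{12L\tau}{g}\,x(e)\cdot O(g)=O(L\tau|x|).$$

*Correctness.* For $e=[u,w]\in F$, put $i(e)=\operatorname{top}[u,z]$ and $j(e)=\operatorname{top}[z,w]$. One of the cases $i=j$, $i>j$ and $i<j$ has weight at least $1/3$.

Suppose first that it is $i=j$. Then some common value $h$ has weight at least $1/(3\tau)$. Let $l\le z\le r$ be the nodes of level at least $h$ nearest to $z$. Either $l=r=z$, or they are consecutive top nodes of all these paths and Rule A buys $[l,r]$. Since $h\ge\theta_1,\theta_2$, the claim follows.

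By symmetry, it remains to treat $i>j$. For such a path, $i=\operatorname{top}(e)$. Put
$$j'=\max(j+1,\theta_1),\qquad b=\lfloor\log_2(i-j'+1)\rfloor,\qquad h=h_b(e).$$
Then $b<L$ and $j'\le h\le i$. Assign $e$ the type $(b,2^{b+1})$ if $j'=j+1$, and the type $(b,\tau)$ otherwise. In both cases its type $(b,g)$ satisfies
$$i(e)-j(e)\le g. \tag{1}$$

Within one type, $h$ takes at most $2\tau/g$ values. For $g=2^{b+1}$, this holds because $h$ is a multiple of $2^b$ below $\tau$. Otherwise $h$ is a multiple of $2^b$ in $[\theta_1,\theta_1+2^{b+1})$, which leaves two values. Consequently, some set $F'\subseteq F$ with a common type and a common $h$ has
$$x(F')\ge\frac13\cdot\frac1{2L}\cdot\frac g{2\tau}=\frac g{12L\tau}.$$

Let $l$ be the last node up to $z$ of level at least $h$. It is visible from $z$, and $\lambda(l)\ge\theta_1$. Since $h>j(e)$, Rule B cuts every $e\in F'$ at this same node $l$. The resulting paths weigh at least one. By Lemma 3, the sample contains a subpath $[l,w^*]$ of $P$ that extends at least as far as some $e\in F'$.

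Let $r$ be the first top node of $[z,w^*]$. It is visible from $z$ and is a right record of $[l,w^*]$. Moreover $\lambda(r)\ge j(e)\ge\theta_2$, and (1) gives $\lambda(r)\ge i(e)-g\ge\lambda(l)-g$. Hence $[l,r]$ is bought. ∎

### 3.2 Advancing along a path

Let $s$ be the first node of $P$. A *hop* moves forward on $P$ along an edge or a bought subpath. We call $v$ *$m$-settled* if every right record of $[s,v]$ is reachable from $s$ within $m$ hops. In particular, $v$ itself is then reachable. The node $s$ is $0$-settled, and the successor of an $m$-settled node is $(m+1)$-settled.

The definitions give the following fact.

> $(*)$ If $r\ge z$ is visible from $z$, then each right record of $[s,r]$ other than $r$ is a right record of $[s,z]$ of level at least $\lambda(r)$.

**Lemma 7.** One can buy $O(\tau L^2|x|)$ paths in expectation such that the following holds. Let $v<z$, let $v$ be $m$-settled, and let the subpaths of $P$ containing $[v,z]$ weigh at least $2$. Then some node $z'\ge z$ is $(m+3)$-settled.

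*Proof.* We make the purchases of Lemma 6 and add one rule.

*Rule C.* For every $e=[u,w]$ and each right record $c$ of $e$, add $x(e)$ to the weight of $[u,c]$ in a new weight function. Draw a suffix sample. From each sampled path, buy the part from its first top node to its end.

By Lemma 4, this costs $O(\tau|x|)$ in expectation.

Let $\alpha=\operatorname{top}[v,z]$. Let $\theta$ be a weighted median of $\operatorname{top}[z,w]$ over the subpaths $[u,w]\supseteq[v,z]$ of $P$. Let $F^-$ and $F^+$ consist of those with value at most $\theta$ and at least $\theta$, respectively. Both weigh at least one.

*First hop.* Apply Lemma 6 to $F^+$ at the node $v$, with $\theta_1=0$ and $\theta_2=\max(\alpha,\theta)$. We obtain nodes $l\le v\le a$ visible from $v$. The node $l$ is a right record of $[s,v]$, so $(*)$ shows that $a$ is $(m+1)$-settled. If $a\ge z$, we are done. Otherwise $a\in[v,z)$, which forces $\lambda(a)=\alpha\ge\theta$.

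*Second hop.* We claim that every right record $c$ of $[s,z]$ with $\lambda(c)\ge\theta$ is reachable within $m+2$ hops. If $c\le a$, it is a right record of $[s,a]$ and the claim holds.

If $c>a$, it is a right record of every path in $F^-$. Rule C therefore samples a subpath $[u^*,c]$ of $P$ with $u^*\le v$. No node of $[a,c]$ has a higher level than $a$. Thus the first top node of $[u^*,c]$ lies in $[u^*,a]$ and is a right record of $[s,a]$. The path from it to $c$ is bought, which proves the claim.

*Third hop.* All paths in $F^+$ contain $a$. We may therefore apply Lemma 6 to $F^+$ at $z$ with $\theta_1=\theta_2=\theta$, obtaining $l'\le z\le r$. By the claim, $l'$ is reachable within $m+2$ hops, so $r$ is reachable within $m+3$. By $(*)$, the claim also covers all other right records of $[s,r]$. Take $z'=r$. ∎

A single hop suffices if we spend more. This variant is the closest to the rounding in [10].

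**Lemma 8.** By buying $O(\tau^3|x|)$ paths in expectation, one can replace $m+3$ by $m+1$ in Lemma 7.

*Proof.* For every $e=[u,w]$ and each left record $c$ of $e$, add $\tau x(e)$ to the weight of $[c,w]$. Draw a prefix sample. For each sampled path, buy its prefixes that end in one of its right records. Lemma 4(1) and the Cauchy–Schwarz inequality bound the expected cost by $O(\tau^3|x|)$.

For $[u,w]\supseteq[v,z]$, the last top node of $[u,v]$ is a left record of $[u,w]$ and is visible from $v$. There are at most $\tau$ such nodes, so one of them, $c$, is shared by paths of weight at least $1/\tau$. Hence a subpath $[c,w^*]$ of $P$ with $w^*\ge z$ is sampled.

The node $c$ and the right records of $[s,w^*]$ before $c$ are right records of $[s,v]$. Those after $c$ are one hop from $c$. ∎

### 3.3 Counting the advances

*Proof of Theorem 5.* Take $x$ from Lemma 2, fix $\gamma\in(0,1)$, and make the purchases of Lemma 7 or Lemma 8 for $2x/\gamma$. Consider a demand $(s,t)$ and its path $P$.

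From a settled node $v\ne t$, let $z$ be the last node for which $(v,z)$ is free of breakpoints with probability at least $\gamma$. Then $z>v$. Either $[v,z]$ is an edge, or the subpaths of $P$ containing it have $x$-weight at least $\gamma$. In both cases we advance to a settled node $z'\ge z$ and continue from there.

Suppose that reaching $t$ takes $K$ advances. In each of the first $K-1$, the maximality of $z$ implies that $(v,z]$ contains a breakpoint with probability greater than $1-\gamma$. These intervals are disjoint, and there are at most $k-1$ breakpoints. Thus
$$K\le1+\frac{k-1}{1-\gamma}.$$
For (a), use Lemma 7 with $\gamma=1/4$, so that $3K\le4k$. For (b), use Lemma 8 with $\gamma=\varepsilon/(1+\varepsilon)$, so that $K\le(1+\varepsilon)k$. ∎

**Remark 9.** With $\varepsilon=1/(k+1)$, part (b) is an $O(qk\log^3D)$-approximation without extra hops. Here a linear dependence on $q$ is unavoidable. The directed reduction of [13] turns Hitting Set with sets of size $q$ into instances with the same optimum, at most $q$ shortest paths per demand, and $D=k+1$. For fixed $q\ge3$ and $\delta>0$, that problem is NP-hard to approximate within $q-1-\delta$ [8].

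## 4 A nearly matching bound on the integrality gap

Allowing more hops does not remove the logarithm from Theorem 5(a).

**Theorem 10.** For arbitrarily large $D$, there are an integer $k$ and a weighted undirected graph with unique shortest paths such that, for $\rho=n-1$,
$$\mathrm{OPT}_{k^2}=\Omega(\log D)\cdot\mathrm{LP}_k>0.$$

We encode a familiar obstacle for linear programs, that of hitting all long paths of an acyclic graph (cf. [14]), in nested shortest paths.

*Proof.* Let $T$ be a large multiple of $40$. Put $\Delta=256$, $D_0=2(\Delta+1)^T$ and $k=2^{5T/4}$.

*An acyclic graph.* Take $T$ layers of $N$ elements each, where $N$ is a sufficiently large multiple of ten. Between any two layers, place $\Delta$ independent random perfect matchings, directed downward. With probability tending to one as $N$ grows, the following holds.

> (E) If $Y$ contains at least $N/2$ elements of one layer, then in each higher layer all but at most $N/10$ elements have at least $64$ arcs into $Y$.

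Indeed, $N/10$ fixed elements send at least $\Delta N/20$ arcs into a fixed $Y$ in expectation. By the Chernoff bound for hypergeometric variables, they send fewer than $\Delta N/40$ with probability at most $e^{-\Delta N/160}$. There are at most $T^24^N$ choices of the two sets, and $\Delta/160>\ln4$.

Ignoring directions, the expected number of cycles of length at most $2D_0^2$ is bounded independently of $N$. Fix an outcome that satisfies (E) and has at most $N/10$ such cycles, and delete one element from each. Call the result $H$. The descendants of any element of $H$ form a tree.

*Nested paths.* Each element $a$ gives two nodes $a^-,a^+$. If its children are $c_1,\dots,c_p$, in a fixed order, define the *word*
$$W(a)=a^-\,W(c_1)\cdots W(c_p)\,a^+.$$
This is a simple path with at most $D_0$ nodes. Let $G_0$ be the undirected union of all words. The element $a$ *creates* the $p+1$ edges between the displayed parts of $W(a)$.

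The graph $G_0$ has no cycle of length at most $2D_0$. Otherwise, take the creators of its edges together with their descendants. They form a connected set of $f\le D_0^2$ elements, which induces a tree in $H$. The union of their words is connected and has $2f$ nodes and at most $f+(f-1)$ edges. It is therefore a tree, yet it contains the cycle.

Let $d_0$ be the unweighted distance in $G_0$, truncated at $D_0$. To obtain $G$, join any two nodes that lie on no common word. Give every edge $uv$, old or new, the weight $d_0(u,v)+1/D_0$.

By the triangle inequality, each edge is the unique shortest path between its ends. A subpath of a word with $p<D_0$ edges weighs less than $p+1$. The $d_0$-lengths along any path of at most that weight sum to $p$. Such a path stays on the unique shortest path in $G_0$, where there are no new edges. Hence the shortest paths of $G$ are unique, and they are exactly the edges and the subpaths of words. In particular, $D\le D_0$.

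*A fractional solution.* Give every word the value $40/T$, for a total of at most $40N$.

Let $P$ be a subpath of a word. At most $2T$ words nested in that word contain an end of $P$. So $P$ consists of at most $2\Delta T^2$ maximal complete words and at most $2T$ other nodes. Draw $j\in\{1,\dots,T/40\}$ uniformly. Traverse each word at nesting depth $j$ below these maximal words in one hop, and use single edges elsewhere.

Each word is used with probability at most $40/T$. An element has at most $2^T\Delta^{T/40}=2^{6T/5}$ descendants at depth at most $T/40$, since a descending path is determined by its layers and matchings. The route thus has $O(T^2)\,2^{6T/5}\le k$ hops, and $\mathrm{LP}_k\le40N$.

*Integral solutions.* Consider any set of at most $TN/10$ shortcuts. Each joins nodes of two elements that have a common ancestor. In $H$, these elements are connected by a unique undirected path of length at most $2T$. *Mark* its highest element.

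At least $T/2$ layers have at most $N/5$ marks. Choose $T/2$ of them and process them from the bottom. Let $Y_1$ be the unmarked elements of the first. Let $Y_{i+1}$ be the unmarked elements of the next that have at least $64$ children in $Y_i$. By (E) and induction,
$$|Y_i|\ge N\left(1-\tfrac15-\tfrac1{10}-\tfrac1{10}\right)\ge N/2.$$

Fix $a\in Y_{T/2}$. It has at least $64^{T/2-1}$ descendants $b\in Y_1$ whose paths from $a$ are unmarked. Their words are disjoint subpaths of $W(a)$. A shortcut along $W(a)$ that skips all of $W(b)$ would mark an element on the path from $a$ to $b$. Hence every shortest path from $a^-$ to $a^+$ visits each of these words, and has at least $2^{3T-6}>k^2$ edges.

It follows that $\mathrm{OPT}_{k^2}>TN/10\ge(T/400)\,\mathrm{LP}_k$ and $\log D=\Theta(T)$. ∎

## 5 A sublogarithmic factor for two hops

A *hub labeling* of a connected undirected graph assigns a node set to every node. For any two nodes, the two sets must share a node on a shortest path between them. The size of the labeling is the total size of the sets.

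**Theorem 11.** For $k=2$, one can compute in randomized polynomial time a feasible solution of $k\rho$-MSP with expected size $O(q(\log\log D)^2)\cdot\mathrm{LP}_2$. On graphs with unique shortest paths of at most $D$ edges, minimum hub labeling can be approximated within $O((\log\log D)^2)$ in expectation.

The two ends of a demand must agree on a middle node. They will choose it among few candidates. The *markers* of a path $J$ are its top nodes and, for each $b<L$, its first and last node of level at least $h_b(J)$. By Lemma 4, a fixed path with at most $D$ edges has $O(L)$ markers in expectation.

**Lemma 12.** Partition the nodes of a path into $m=2L+4$ nonempty consecutive blocks $Q_1,\dots,Q_m$. For any assignment of levels, there are an index $1<i<m$ and a node $c\in Q_i$ that is a marker of every subpath $J$ with $c\in J\subseteq Q_{i-1}\cup Q_i\cup Q_{i+1}$.

*Proof.* Put $\alpha_i=\operatorname{top}(Q_i)$. If some inner index satisfies $\alpha_i\ge\max(\alpha_{i-1},\alpha_{i+1})$, take a top node of $Q_i$.

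Otherwise, $\alpha_i\ge\alpha_{i-1}$ implies $\alpha_{i+1}>\alpha_i$, and symmetrically. Comparing the two middle blocks, we find that the last $L+2$ values increase strictly or the first $L+2$ decrease strictly. By symmetry, assume the former. Renumber these blocks as $Q_0,\dots,Q_{L+1}$.

For $j\ge1$, let $b_j$ be the highest bit in which $\alpha_j$ differs from $\alpha_0$. The $L+1$ values $b_j$ are nondecreasing and lie in $\{0,\dots,L-1\}$. So $b_j=b_{j+1}=b$ for some $1\le j\le L$.

Put $h=2^b\lfloor\alpha_j/2^b\rfloor$. Then $\alpha_0<h\le\alpha_j$. Moreover, clearing the last $b$ bits of any integer in $[h,\alpha_{j+1}]$ gives $h$.

Let $c$ be the first node of these blocks with level at least $h$. It lies in some $Q_i$ with $1\le i\le j$. Any $J$ as in the statement satisfies $h\le\operatorname{top}(J)\le\alpha_{j+1}$. Thus $h_b(J)=h$, and $c$ is the first node of $J$ with level at least $h$. ∎

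*Proof of Theorem 11.* Take $x$ from Lemma 2, let $m=2L+4$, and put $\eta=1/(2m+4)$. Make three kinds of purchases.

1. Buy every path of weight at least $\eta$.
2. Draw a prefix sample of $x/\eta$. For each sampled $[s,p]$, let $J$ consist of its nodes after its longest sampled proper prefix, or of all its nodes if there is none. Buy $[s,c]$ for every marker $c$ of $J$.
3. Do the mirror image of step 2 with a suffix sample.

The samples are independent of the levels. The expected cost is therefore $O(L|x|/\eta)=O(L^2|x|)$.

Consider a demand $(s,t)$ with path $P$. Let $f$ be the distribution of its breakpoint, counting $t$ as the breakpoint if there is only one piece. If $f(c)\ge\eta$ for some $c$, each of $[s,c]$ and $[c,t]$ is bought in step 1 or has at most one edge.

Otherwise, discard the first two and the last two nodes of $P$. Probability greater than $2m\eta$ remains. We can thus form $m$ consecutive blocks, each with probability in $[\eta,2\eta)$. Every node $p$ in a block satisfies $x([s,p])\ge f(p)$. By Lemma 3, each block contains the end of a sampled prefix of $P$.

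Take $c\in Q_i$ from Lemma 12. Among these ends, let $p'$ be the last one before $c$, and let $p$ be the first one at or after $c$. Then $J=(p',p]$ contains $c$ and lies in $Q_{i-1}\cup Q_i\cup Q_{i+1}$. So step 2 buys $[s,c]$. Symmetrically, step 3 buys $[c,t]$.

For hub labeling, let $P_{st}$ be the shortest path from $s$ to $t$. Use the standard relaxation [1], which minimizes $\sum y_{sw}$ subject to $y\ge0$ and
$$\sum_{w\in P_{st}}\min(y_{sw},y_{tw})\ge1\qquad\text{for all }s,t.$$
Give $P_{uv}$ the weight $y_{uv}+y_{vu}$, now including paths with at most one edge. For each pair, choose a distribution $f$ on $P_{st}$ with $f(w)\le\min(y_{sw},y_{tw})$. The argument above applies. When a path is bought, put each of its ends into the set of the other. ∎

## 6 A parallel algorithm without linear programming

Like the heuristics of [2], our last algorithm starts from the shortest-path trees of the sets $N_\rho(s)$. Let $M$ be their total size, which is $O(n\rho)$ if the distances from each node are distinct. The notation $\tilde O$ hides factors polylogarithmic in $n$.

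**Theorem 13.** Let $q=1$ and $\varepsilon\in(0,1]$. Given these trees, one can turn $G$ into a $(\lfloor(1+\varepsilon)k\rfloor,\rho)$-graph with $O(\varepsilon^{-1}\log^5D)\cdot\mathrm{OPT}_k$ shortcuts, $\tilde O(k^2M/\varepsilon)$ work and $\tilde O(k^2/\varepsilon)$ span, all in expectation.

We repeatedly sample violated constraints, in the spirit of Clarkson's algorithm [4].

*Proof.* Every subpath of a demand path with at least one edge is again a demand path. This is clear for prefixes. For a suffix from $u$ to $t$, note that $d(u,y)<d(u,t)$ implies $d(s,y)<d(s,t)$.

Draw the levels, and let $R$ be the largest number of left or right records of a demand path. The exponential tails in Lemma 4 give $\mathbb E[R^2]=\tilde O(1)$. Put
$$K=\lfloor(1+\varepsilon)k\rfloor,\qquad\Lambda=\lceil160\,kR^2(1+4\ln n)/\varepsilon\rceil.$$

*Algorithm.* We maintain a set $X$ of paths, initially empty. The *candidates* of a subpath $[v,z]$ of a demand path $P$ are the at most $\tau^2$ subpaths $[l,r]$ of $P$ with $l\le v$ visible from $v$ and $r\ge z$ visible from $z$. Call $[v,z]$ *covered* if it is an edge or has a candidate in $X$.

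A *walk* on $P$ starts at $s$ and makes up to $K$ moves. At a node $v$, take $z=t$ if $[v,t]$ is covered. Otherwise, binary search finds a node $z$, with successor $z^+$, such that $[v,z]$ is covered and $[v,z^+]$ is not. This search needs no monotonicity. We call $[v,z^+]$ a *gap*. Move to the right end of the edge or candidate that covers $[v,z]$. A demand is *finished* once one of its walks reaches $t$.

The algorithm runs in phases $p=0,1,\dots$ of $\Lambda$ rounds each, until all demands are finished. A round first walks all unfinished demands in parallel. It then draws $B=2^p$ independent samples. Each sample is a uniformly random demand that is still unfinished, together with a uniformly random one of its $K$ gaps. All candidates of the sampled gaps are inserted into $X$.

Finally, for each $[l,r]\in X$, we buy $[l,c]$ for the at most $\tau$ nodes $c\in[l,r]$ visible from $r$.

*Correctness.* After $m$ moves ending in $v$, all nodes of $[s,v]$ visible from $v$ are reachable within $m$ hops. Indeed, consider a move along $[l,r]$. The nodes visible from $r$ that precede $l$ are visible from $v$, as is $l$. The others are at most one hop from $l$.

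*Progress.* Fix the levels and an optimal solution, which divides each demand path $P$ into at most $k$ pieces. Let $S_P$ contain the subpaths that lead from a left record to a right record of one of its shortcut pieces. Then $|S_P|\le kR^2$. Let $S=\bigcup_PS_P$. Lemma 4 gives $\mathbb E|S|=O(\tau^2)\,\mathrm{OPT}_k$ over the choice of levels.

The $K$ gaps of a failed walk have disjoint interiors. At least $K-k+1\ge\varepsilon K/2$ of them have no breakpoint inside. Such a gap $[v,z^+]$ lies in a shortcut piece $[u,w]$. The path from the last top node of $[u,v]$ to the first top node of $[z^+,w]$ is a candidate, and it belongs to $S_P\setminus X$. We say that the gap *exposes* it.

Let $\pi_e$ be the probability that one sample exposes $e$. Then $\sum_e\pi_e\ge\varepsilon/2$, and the round inserts $e$ with probability at least $\frac12\min(1,B\pi_e)$. There are two cases.

- The paths with $\pi_e<1/B$ have total probability at least $\varepsilon/4$. Then the round inserts at least $\varepsilon B/8$ new members of $S$ in expectation.
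- The other paths have total probability at least $\varepsilon/4$. Let $U$ be the set of unfinished demands, and put $\Psi=\sum_{P\in U}|S_P\setminus X|\le n^4$. At least $\pi_e|U|$ demands expose $e$. So $\Psi$ drops in expectation by at least $\varepsilon|U|/8\ge\varepsilon\Psi/(8kR^2)$.

In the second case, the harmonic number $H_\Psi\le1+4\ln n$ drops by at least $\varepsilon/(8kR^2)$ in expectation, as in multiplicative drift analysis [6]. It never increases. Hence a phase has at most $8|S|/(\varepsilon B)+\Lambda/20$ sampling rounds in expectation.

Once $B\Lambda\ge160|S|/\varepsilon$, each phase is followed by another with probability at most $1/10$. If phase $0$ is below this threshold, geometric sums bound the expected number of samples by $O(|S|/\varepsilon)$. Otherwise, note that phase $0$ draws at most $2|S|/\varepsilon$ samples in expectation. Phase $1$ then starts with probability at most $2|S|/(\varepsilon\Lambda)$, and the expected remaining number is $O(\Lambda)$. The same bound follows. Each sample leads to at most $\tau^3$ shortcuts, which proves the size bound.

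*Work and span.* In each tree, store jump pointers and, for every node and level $h$, the nearest ancestor of level at least $h$. These tables and $R$ are computed by pointer jumping with $\tilde O(M)$ work and $\tilde O(1)$ span. They let us list the candidates of a subpath by binary search in $\tilde O(1)$ time. We keep $X$ in a dictionary indexed by endpoints.

The walks of one round thus take $\tilde O(kM)$ work and $\tilde O(k)$ span. There are $O(\Lambda\log n)$ rounds in expectation. Since $\mathrm{OPT}_k\le M$, the samples contribute $\tilde O(M/\varepsilon)$ expected work. ∎

## 7 Conclusion

Under unique shortest paths, a constant factor in the hop bound suffices to bring the number of shortcuts within a nearly logarithmic factor of the optimum. This determines the bicriteria integrality gap of the flow relaxation as $(\log D)^{1+o(1)}$. For two hops, the gap is at most $O((\log\log D)^2)$. We leave three questions open.

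1. Theorem 10 limits only this relaxation, and it is stated in terms of $D$ on graphs with $\rho\gg D$. Is there a corresponding hardness result for all polynomial-time algorithms?
2. That construction uses $k=D^{\Theta(1)}$. Does Theorem 11 extend to every constant $k$, perhaps with $O(k)$ hops?
3. Does hub labeling admit a constant-factor approximation under unique shortest paths?
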